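\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\st}{\textnormal{s.t.}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{An Elementary Proof of the Copositive Reformulation of Two-Stage Distributionally Robust Optimization Problems with Random Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Fan and Hanasusanto that a two-stage distributionally robust problem with random recourse, restricted to piecewise linear and piecewise quadratic decision rules, is equivalent to a copositive program of polynomial size. The original proof combines three strong duality results with a completely positive representation of nonconvex quadratic programs. We give a short proof that invokes none of them. The constraints are handled by scaling. For each of the two layers of ambiguity, we write the reformulation error as a sum of nonnegative terms and make it small with explicit multipliers, taken from the maximizer of a barrier function. The proof allows zero radii, and it does not require the support to be bounded or full-dimensional.
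\end{abstract}

\section{Introduction}

In two-stage distributionally robust optimization (DRO), one chooses a first-stage decision and a recourse policy against the worst distribution in an ambiguity set. The recourse is called \emph{random} when the policy is multiplied by the uncertain parameters. In that case even a linear policy leads to infinitely many constraints that are quadratic, and in general nonconvex, in those parameters.

Fan and Hanasusanto~\cite{FH} divide the support into cells and use linear and quadratic decision rules on each cell. Their ambiguity set has two layers: a $\chi^2$-ball for the probabilities of the cells, and a Frobenius ball for the second-moment matrix within each cell. Their main result~\cite[Theorem~1]{FH} is an exact copositive reformulation of the resulting problem.\footnote{All numbering and comparisons refer to the arXiv version of~\cite{FH}. Its finite-sample guarantee and its decomposition algorithm are separate results, which we do not treat.}

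The only proof of this theorem known to us is the original one, which has three parts. The inner worst-case expectation is dualized as a conic program over measures. The outer one is dualized by a theorem of Ben-Tal et al.~\cite{BenTal}. Each semi-infinite constraint is then lifted to a completely positive program by a result of Burer~\cite{Burer}, and this program is dualized in turn, using a Slater point constructed by Mittal and Hanasusanto~\cite{MH}.

This paper proves the same theorem from first principles. Its contributions are the following.
\begin{enumerate}
\item We replace the first two duality results by two algebraic identities and one short lemma, which maximizes a function on a compact set and differentiates once. No separation theorem, minimax theorem or multiplier rule is used, and the argument is finite-dimensional.
\item We remove the third part. A quadratic form is nonnegative on a cell exactly when it is nonnegative on the cone over that cell, so neither completely positive matrices nor interior points of their cone are needed.
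\item We drop the compactness and full-dimensionality required by~\cite[Assumption~1]{FH}. We also cover all nonnegative radii, including the zero $\chi^2$-radius used in most experiments of~\cite{FH}, for which exact multipliers need not exist.
\end{enumerate}

Both of our tools are classical. The scaling argument is the homogenization of Sturm and Zhang~\cite{SZ}. Reading multipliers off the maximizer of a logarithmic barrier goes back at least to Fiacco and McCormick~\cite{FM}; see also~\cite[Section~11.2]{BV} and~\cite{Lasserre}. Penalty functions are used in a similar way to prove multiplier rules in~\cite{McShane,HS}. The dual formulas below are those of~\cite{FH,BenTal}. What we add is their direct derivation, and with it a complete short proof of the theorem. Among related works, Xu and Hanasusanto~\cite{XH} give copositive reformulations for decision rules in robust optimization, and Bomze and Gabl~\cite{BG} survey the area. The recent paper~\cite{UPN} uses completely positive decompositions to bound the expected maximum of quadratics over a different moment ambiguity set.

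Section~\ref{sec:main} states the model and contains the whole proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} comments on exact multipliers and on the boundaries between cells.

\subsection{Notation and terminology}

We write $[K]=\{1,\dots,K\}$, $\mathbf e$ for the all-ones vector, and $\mathbf e_i$ for the $i$-th unit vector. The symmetric matrices of order $S+1$ form the space $\Sym^{S+1}$, and $\bm E=\mathbf e_{S+1}\mathbf e_{S+1}^\top$. Matrices carry the inner product $\ip{\bm A}{\bm B}=\operatorname{tr}(\bm A^\top\bm B)$ and its norm $\|\cdot\|_F$. The symmetric part of $\bm A$ is $\operatorname{sym}\bm A=(\bm A+\bm A^\top)/2$. For a cone $\K\subseteq\RR^{S+1}$, the copositive cone is
\[
\mathcal C(\K)=\{\bm A\in\Sym^{S+1}:\bm v^\top\bm A\bm v\ge0\ \ \forall\bm v\in\K\}.
\]

\section{The Decision Rule Problem and Its Reformulation}
\label{sec:main}

A decision $\bm x\in\X\subseteq\RR^{N_1}$ is made at cost $\bm c^\top\bm x$. Once $\bm\xi\in\RR^{S+1}$ is observed, a recourse $\bm y\in\RR^{N_2}$ is chosen at cost $(\bm D\bm\xi)^\top\bm y$, subject to $\bm T_\ell(\bm x)^\top\bm\xi\le(\bm W_\ell\bm\xi)^\top\bm y$ for $\ell\in[L]$, where each $\bm T_\ell$ is affine. The recourse cost is measured by its worst-case conditional value-at-risk at level $\delta\in(0,1]$. This is modeled by a threshold $\theta$ and a function $\tau(\bm\xi)$ that bounds both $0$ and $(\bm D\bm\xi)^\top\bm y-\theta$ from above.

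\subsection{Piecewise decision rules}

The support of $\bm\xi$ is the union of the cells
\[
\Xi_k=\{\bm\xi\in\K_k:\xi_{S+1}=1\},\qquad k\in[K],
\]
where $\K_1,\dots,\K_K\subseteq\RR^S\times\RR_+$ are closed convex cones. In~\cite{FH} these are the Voronoi cells of a convex body.\footnote{For the sets in~\cite[(6)]{FH} to be cones, the right-hand sides of the Voronoi inequalities are to be multiplied by $\xi_{S+1}$. Likewise, compactness in~\cite[Assumption~1]{FH} refers to the slice $\xi_{S+1}=1$.}
Setting $\bm y=\bm Y_k\bm\xi$ and $\tau=\bm\xi^\top\bm Q_k\bm\xi$ on $\Xi_k$ gives the piecewise decision rule (PDR) problem~\cite[(5) and (10)]{FH}:
\begin{equation}
\label{eq:pdr}
\begin{aligned}
J^{\textup{PDR}}=\inf\quad&\bm c^\top\bm x+\theta+\frac1\delta\,\sup_{\bm p\in\Delta}\,\sum_{k\in[K]}p_k\sup_{\PP_k\in\mathcal P_k}\EE_{\PP_k}[\bm\xi^\top\bm Q_k\bm\xi]\\
\st\quad&\bm x\in\X,\ \theta\in\RR,\ \bm Y_k\in\RR^{N_2\times(S+1)},\ \bm Q_k\in\RR^{(S+1)\times(S+1)}\quad\forall k\in[K]\\
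&\bm{\mathcal T}_\ell(\bm x)^\top\bm\xi\le(\bm{\mathcal W}_\ell\bm\xi)^\top\bm Y_k\bm\xi+\lambda_\ell\,\bm\xi^\top\bm Q_k\bm\xi+\kappa_\ell\theta\quad\forall\bm\xi\in\Xi_k,\ k\in[K],\ \ell\in[L+2].
\end{aligned}
\end{equation}
Here $(\bm{\mathcal T}_\ell,\bm{\mathcal W}_\ell,\lambda_\ell,\kappa_\ell)$ equals $(\bm T_\ell,\bm W_\ell,0,0)$ for $\ell\in[L]$, $(\bm0,\bm0,1,0)$ for $\ell=L+1$, and $(\bm0,-\bm D,1,1)$ for $\ell=L+2$. The sets $\Delta$ and $\mathcal P_k$ are defined next.

\subsection{The two layers of ambiguity}

Finitely many samples are given, each assigned to one cell that contains it (see Appendix~\ref{app:ties} for other conventions). Let $\hat p_k$ be the fraction of the samples assigned to $\Xi_k$, and let $\hat{\bm\Omega}_k$ be the average of $\bm\xi\bm\xi^\top$ over them. As in~\cite{FH}, the definition of $\hat{\bm\Omega}_k$ presupposes that every cell receives a sample. Thus $\hat p_k>0$ for all $k$, and $\mathbf e^\top\hat{\bm p}=1$.

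\begin{defi}
\textup{(Ambiguity sets~\cite[Definition~1]{FH}).} Let $\chi^2(\bm p)=\sum_k(p_k-\hat p_k)^2/p_k$, which is $+\infty$ if some $p_k=0$. For radii $\gamma,\epsilon_1,\dots,\epsilon_K\ge0$, put
\[
\Delta=\{\bm p\in\RR^K_+:\mathbf e^\top\bm p=1,\ \chi^2(\bm p)\le\gamma\},\qquad
\mathcal P_k=\{\PP:\|\EE_\PP[\bm\xi\bm\xi^\top]-\hat{\bm\Omega}_k\|_F\le\epsilon_k\},
\]
where $\PP$ ranges over the probability distributions on $\Xi_k$ with finite second moments.
\end{defi}

The following lemma supplies the multipliers for both layers.

\begin{lemma}
\label{lem:barrier}
Let $\mathcal Z$ be a convex subset of a Euclidean space, and let $g$ be differentiable on a neighborhood of $\mathcal Z$. Suppose that $\{\bm z\in\mathcal Z:g(\bm z)\le b\}$ is compact and contains a point where $g<b$. Then for every vector $\bm q$ and every $t>0$ there are $\bm z\in\mathcal Z$ and $\omega>0$ such that
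\[
\omega\,(b-g(\bm z))=t\qquad\text{and}\qquad\ip{\bm q-\omega\nabla g(\bm z)}{\bm z'-\bm z}\le0\quad\forall\bm z'\in\mathcal Z.
\]
\end{lemma}

\begin{proof}
The function $h(\bm z)=(b-g(\bm z))\exp(\ip{\bm q}{\bm z}/t)$ attains a positive maximum on the compact set and is negative on the rest of $\mathcal Z$. Let $\bm z$ be a maximizer and put $\omega=t/(b-g(\bm z))>0$. Since $\mathcal Z$ is convex, $\ip{\nabla h(\bm z)}{\bm z'-\bm z}\le0$ for all $\bm z'\in\mathcal Z$. Finally, $\nabla h(\bm z)=\frac{h(\bm z)}{t}\,(\bm q-\omega\nabla g(\bm z))$.
\end{proof}

We begin with the inner layer. Define
\[
\varphi_k(\bm Q)=\sup_{\PP\in\mathcal P_k}\EE_\PP[\bm\xi^\top\bm Q\bm\xi],\qquad
G_k(\bm Q,\bm B,\alpha)=\alpha+\ip{\bm Q+\bm B}{\hat{\bm\Omega}_k}+\epsilon_k\|\bm Q^\top+\bm B\|_F.
\]
The value $\varphi_k(\bm Q)$ is finite, because $\mathcal P_k$ contains the empirical distribution of the cell and has bounded second moments.

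\begin{proposition}
\label{prop:inner}
For every $\bm Q\in\RR^{(S+1)\times(S+1)}$,
\begin{equation}
\label{eq:inner}
\varphi_k(\bm Q)\le\inf\left\{G_k(\bm Q,\bm B,\alpha):\ \bm B\in\Sym^{S+1},\ \alpha\in\RR,\ \ \alpha+\bm\xi^\top\bm B\bm\xi\ge0\ \ \forall\bm\xi\in\Xi_k\right\},
\end{equation}
with equality if $\bm Q$ is symmetric.\footnote{Symmetry is not mentioned in~\cite[Proposition~2]{FH}, but it is needed: for skew-symmetric $\bm Q$ the left side is $0$ and the right side is $\epsilon_k\|\bm Q\|_F$. This does not affect the theorem, in which $\bm Q_k$ is a decision variable.}
\end{proposition}

\begin{proof}
We drop the index $k$. With $\bm U=\bm Q^\top+\bm B$, every $\bm\Omega\in\Sym^{S+1}$ satisfies
\begin{equation}
\label{eq:gap1}
G(\bm Q,\bm B,\alpha)-\ip{\bm Q}{\bm\Omega}=\Big[\alpha+\ip{\bm B}{\bm\Omega}\Big]+\Big[\epsilon\|\bm U\|_F-\ip{\bm U}{\bm\Omega-\hat{\bm\Omega}}\Big].
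\end{equation}
Let $(\bm B,\alpha)$ be feasible and $\bm\Omega=\EE_\PP[\bm\xi\bm\xi^\top]$ with $\PP\in\mathcal P$. The first bracket is $\EE_\PP[\alpha+\bm\xi^\top\bm B\bm\xi]\ge0$, and the second is nonnegative by the Cauchy--Schwarz inequality. This proves~\eqref{eq:inner}.

Now let $\bm Q$ be symmetric. If $\epsilon=0$, then $(\bm B,\alpha)=(\bm0,0)$ gives equality. If $\epsilon>0$, fix $t>0$ and let $\mathcal Z\subseteq\Sym^{S+1}$ be the closed convex hull of $\{\bm\xi\bm\xi^\top:\bm\xi\in\Xi\}$, which contains $\hat{\bm\Omega}$. Apply Lemma~\ref{lem:barrier} with $g(\bm\Omega)=\|\bm\Omega-\hat{\bm\Omega}\|_F^2$, $b=\epsilon^2$ and $\bm q=\bm Q$. It yields $\bm\Omega\in\mathcal Z$ and $\omega>0$ with $\omega(\epsilon^2-d^2)=t$, where $d=\|\bm\Omega-\hat{\bm\Omega}\|_F<\epsilon$. The matrix $\bm\Omega$ is a limit of second-moment matrices of finitely supported distributions on $\Xi$. Since $d<\epsilon$, these distributions eventually lie in $\mathcal P$, so $\ip{\bm Q}{\bm\Omega}\le\varphi(\bm Q)$. Set
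\[
\bm B=2\omega(\bm\Omega-\hat{\bm\Omega})-\bm Q,\qquad\alpha=-\ip{\bm B}{\bm\Omega}.
\]
At $\bm z'=\bm\xi\bm\xi^\top$ the inequality of the lemma reads $\alpha+\bm\xi^\top\bm B\bm\xi\ge0$, so this pair is feasible. In~\eqref{eq:gap1} the first bracket vanishes, and the second equals $2\omega d(\epsilon-d)\le\omega(\epsilon+d)(\epsilon-d)=t$. Hence $G(\bm Q,\bm B,\alpha)\le\varphi(\bm Q)+t$, and $t>0$ was arbitrary.
\end{proof}

The outer layer follows the same pattern. Define
\[
F(\omega,\eta,\bm r)=\gamma\omega-\eta-2\hat{\bm p}^\top\bm r+2\omega\hat{\bm p}^\top\mathbf e .
\]

\begin{proposition}
\label{prop:outer}
For every $\bm s\in\RR^K$, the value $\sup_{\bm p\in\Delta}\bm s^\top\bm p$ is the infimum of $F(\omega,\eta,\bm r)$ over all $\omega\ge0$, $\eta\in\RR$ and $\bm r\in\RR^K$ such that
\begin{equation}
\label{eq:soc}
s_k+\eta\le\omega,\qquad\sqrt{4r_k^2+(s_k+\eta)^2}\le2\omega-s_k-\eta\qquad\forall k\in[K].
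\end{equation}
\end{proposition}

\begin{proof}
Put $a_k=\omega-s_k-\eta$. For $\omega\ge0$, squaring shows that~\eqref{eq:soc} is equivalent to $a_k\ge0$ and $r_k^2\le\omega a_k$ for all $k$. Let $\mathcal Z\supseteq\Delta$ be the set of probability vectors with positive entries. On $\mathcal Z$ we have $\chi^2(\bm p)=\sum_k\hat p_k^2/p_k-1$, and therefore
\begin{equation}
\label{eq:gap2}
F(\omega,\eta,\bm r)-\bm s^\top\bm p=\omega\big(\gamma-\chi^2(\bm p)\big)+\sum_{k\in[K]}\Big[a_kp_k+\frac{\omega\hat p_k^2}{p_k}-2r_k\hat p_k\Big].
\end{equation}
If $(\omega,\eta,\bm r)$ is feasible, each bracket is at least $2\hat p_k(\sqrt{\omega a_k}-r_k)\ge0$. Hence $F\ge\bm s^\top\bm p$ for all $\bm p\in\Delta$.

For the converse, suppose first that $\gamma>0$, and fix $t>0$. The set $\Delta$ is compact, because $\chi^2(\bm p)\to\infty$ as any $p_k\to0$, and $\chi^2(\hat{\bm p})=0<\gamma$. Lemma~\ref{lem:barrier} with $g=\chi^2$, $b=\gamma$ and $\bm q=\bm s$ yields $\bm p\in\Delta$ and $\omega>0$. From $\bm p$ one can move within $\mathcal Z$ in both directions $\pm(\mathbf e_i-\mathbf e_j)$, so all entries of $\bm s-\omega\nabla\chi^2(\bm p)$ are equal. Call their common value $-\eta$. As $\partial\chi^2/\partial p_k=1-\hat p_k^2/p_k^2$, this means that $a_k=\omega\hat p_k^2/p_k^2$. The choice $r_k=\omega\hat p_k/p_k$ is then feasible and makes every bracket in~\eqref{eq:gap2} vanish. Thus $F=\bm s^\top\bm p+t$, and $t>0$ was arbitrary.

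If $\gamma=0$, then $\Delta=\{\hat{\bm p}\}$. Take $\eta=0$ and $r_k=\sqrt{\omega(\omega-s_k)}$, which is feasible for large $\omega$. Then $F=2\sum_k\hat p_k(\omega-r_k)=\sum_k\hat p_ks_k\,\frac{2\omega}{\omega+r_k}$, which tends to $\bm s^\top\hat{\bm p}$ as $\omega\to\infty$.
\end{proof}

\subsection{The copositive program}

The semi-infinite constraints become copositive constraints by scaling, as in~\cite{SZ}.

\begin{lemma}
\label{lem:scale}
A matrix $\bm A\in\Sym^{S+1}$ lies in $\mathcal C(\K_k)$ if and only if $\bm\xi^\top\bm A\bm\xi\ge0$ for all $\bm\xi\in\Xi_k$.
\end{lemma}

\begin{proof}
Necessity holds because $\Xi_k\subseteq\K_k$. For sufficiency, fix $\bm\xi_0\in\Xi_k$ and let $\bm v\in\K_k$. For $t>0$, the vector $\bm v+t\bm\xi_0\in\K_k$ has a positive last coordinate, so it is a multiple of a point of $\Xi_k$. Hence $(\bm v+t\bm\xi_0)^\top\bm A(\bm v+t\bm\xi_0)\ge0$. Let $t\to0$.
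\end{proof}

To state the theorem, we use the matrices
\[
\bm\Delta^k_\ell=\operatorname{sym}\left(\bm{\mathcal W}_\ell^\top\bm Y_k+\lambda_\ell\bm Q_k-\bm{\mathcal T}_\ell(\bm x)\,\mathbf e_{S+1}^\top\right),\qquad k\in[K],\ \ell\in[L+2],
\]
which are affine in $(\bm x,\bm Y_k,\bm Q_k)$.

\begin{theorem}
\label{thm:main}
\textup{(\cite[Theorem~1]{FH}).} Problem~\eqref{eq:pdr} has the following exact copositive reformulation of polynomial size:
\begin{equation}
\label{eq:cop}
\begin{aligned}
J^{\textup{PDR}}=\inf\quad&\bm c^\top\bm x+\theta+\frac1\delta\left(\gamma\omega-\eta-2\hat{\bm p}^\top\bm r+2\omega\hat{\bm p}^\top\mathbf e\right)\\
\st\quad&\bm x\in\X,\ \ \theta,\eta\in\RR,\ \ \omega\in\RR_+,\ \ \bm r,\bm s,\bm\alpha\in\RR^K\\
&\left.
\begin{aligned}
&\bm\pi^k\in\RR^{L+2},\ \bm Y_k\in\RR^{N_2\times(S+1)},\ \bm Q_k\in\RR^{(S+1)\times(S+1)},\ \bm B_k\in\Sym^{S+1}\\
&s_k+\eta\le\omega,\quad\sqrt{4r_k^2+(s_k+\eta)^2}\le2\omega-s_k-\eta\\
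&\alpha_k+\ip{\bm Q_k+\bm B_k}{\hat{\bm\Omega}_k}+\epsilon_k\|\bm Q_k^\top+\bm B_k\|_F\le s_k\\
&\pi^k_\ell+\kappa_\ell\theta\ge0,\quad\bm\Delta^k_\ell-\pi^k_\ell\bm E\in\mathcal C(\K_k)\quad\forall\ell\in[L+2]\\
&\bm B_k+\alpha_k\bm E\in\mathcal C(\K_k)
\end{aligned}\right\}\ \forall k\in[K].
\end{aligned}
\end{equation}
More precisely:
\begin{enumerate}
\item[\textup{(a)}] The part $(\bm x,\theta,(\bm Y_k,\bm Q_k)_k)$ of any feasible point of~\eqref{eq:cop} is feasible in~\eqref{eq:pdr}, with no larger objective value.
\item[\textup{(b)}] If $(\bm x,\theta,(\bm Y_k,\bm Q_k)_k)$ is feasible in~\eqref{eq:pdr} and $t>0$, then $(\bm x,\theta,(\bm Y_k,\operatorname{sym}\bm Q_k)_k)$ extends to a feasible point of~\eqref{eq:cop} whose objective value is larger by at most $2t/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\xi_{S+1}=1$ on $\Xi_k$, the inequalities in~\eqref{eq:pdr} say that $\bm\xi^\top\bm\Delta^k_\ell\bm\xi\ge-\kappa_\ell\theta$ on $\Xi_k$. By Lemma~\ref{lem:scale}, the copositive constraints in~\eqref{eq:cop} say that
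\[
\bm\xi^\top\bm\Delta^k_\ell\bm\xi\ge\pi^k_\ell\qquad\text{and}\qquad\alpha_k+\bm\xi^\top\bm B_k\bm\xi\ge0\qquad\forall\bm\xi\in\Xi_k.
\]

(a) Feasibility follows from $\pi^k_\ell\ge-\kappa_\ell\theta$. Proposition~\ref{prop:inner} gives $\varphi_k(\bm Q_k)\le s_k$, and then Proposition~\ref{prop:outer} gives
\[
\sup_{\bm p\in\Delta}\sum_kp_k\varphi_k(\bm Q_k)\le\sup_{\bm p\in\Delta}\bm s^\top\bm p\le F(\omega,\eta,\bm r).
\]

(b) Replacing $\bm Q_k$ by $\operatorname{sym}\bm Q_k$ changes neither the decision rule nor any term of~\eqref{eq:pdr}, so let $\bm Q_k$ be symmetric. Put $\pi^k_\ell=-\kappa_\ell\theta$ and $s_k=\varphi_k(\bm Q_k)+t$. Proposition~\ref{prop:inner} provides a feasible pair $(\bm B_k,\alpha_k)$ with $G_k(\bm Q_k,\bm B_k,\alpha_k)\le s_k$. Proposition~\ref{prop:outer} provides a feasible triple $(\omega,\eta,\bm r)$ with
\[
F(\omega,\eta,\bm r)\le\sup_{\bm p\in\Delta}\bm s^\top\bm p+t=\sup_{\bm p\in\Delta}\sum_kp_k\varphi_k(\bm Q_k)+2t.
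\]

By (a) and (b) the two optimal values coincide, whether finite or infinite. Apart from $\bm x\in\X$, problem~\eqref{eq:cop} has $O(K(S^2+N_2S+L))$ variables, $O(K(L+1))$ linear and second-order cone constraints, and $K(L+3)$ copositive constraints of order $S+1$. Its size is therefore polynomial.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The copositive reformulation of Fan and Hanasusanto follows from a scaling argument, the identities~\eqref{eq:gap1} and~\eqref{eq:gap2}, and one barrier lemma used twice. The signs of the terms in the identities show that the reformulation is conservative, and the lemma makes those terms arbitrarily small. Boundedness, full-dimensionality and the Voronoi structure play no part. The theorem therefore holds for any other choice of closed convex cells that contain samples.

\begin{thebibliography}{99}

\bibitem{BenTal}
{\sc A.~Ben-Tal, D.~den Hertog, A.~De~Waegenaere, B.~Melenberg, and G.~Rennen}, {\em Robust solutions of optimization problems affected by uncertain probabilities}, Management Science, 59 (2013), pp.~341--357.

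\bibitem{BG}
{\sc I.~M. Bomze and M.~Gabl}, {\em Optimization under uncertainty and risk: Quadratic and copositive approaches}, European Journal of Operational Research, 310 (2023), pp.~449--476.

\bibitem{BV}
{\sc S.~Boyd and L.~Vandenberghe}, {\em Convex Optimization}, Cambridge University Press, 2004.

\bibitem{Burer}
{\sc S.~Burer}, {\em Copositive programming}, in Handbook on Semidefinite, Conic and Polynomial Optimization, Springer, 2012, pp.~201--218.

\bibitem{FH}
{\sc X.~Fan and G.~A. Hanasusanto}, {\em A decision rule approach for two-stage data-driven distributionally robust optimization problems with random recourse}, arXiv:2110.00088, 2021. Journal version in INFORMS Journal on Computing, 36 (2024).

\bibitem{FM}
{\sc A.~V. Fiacco and G.~P. McCormick}, {\em Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, 1968.

\bibitem{HS}
{\sc G.~Haeser and D.~Oliveira dos Santos}, {\em A simple proof of existence of Lagrange multipliers}, arXiv:2402.05335, 2024.

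\bibitem{Lasserre}
{\sc J.-B. Lasserre}, {\em On convex optimization without convex representation}, arXiv:1006.5137, 2010.

\bibitem{McShane}
{\sc E.~J. McShane}, {\em The Lagrange multiplier rule}, American Mathematical Monthly, 80 (1973), pp.~922--925.

\bibitem{MH}
{\sc A.~Mittal and G.~A. Hanasusanto}, {\em Finding minimum volume circumscribing ellipsoids using generalized copositive programming}, arXiv:1807.07507, 2018.

\bibitem{SZ}
{\sc J.~F. Sturm and S.~Zhang}, {\em On cones of nonnegative quadratic functions}, Mathematics of Operations Research, 28 (2003), pp.~246--267.

\bibitem{UPN}
{\sc B.~Unluturk, D.~Padmanabhan, and K.~Natarajan}, {\em On completely positive and semidefinite programs for moment bounds on maximum of random quadratics}, arXiv:2610.19684, 2026.

\bibitem{XH}
{\sc G.~Xu and G.~A. Hanasusanto}, {\em Improved decision rule approximations for multi-stage robust optimization via copositive programming}, arXiv:1808.06231, 2018.

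\end{thebibliography}

\appendix

\section{Complements}
\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Exact multipliers}

By Theorem~\ref{thm:main}, every optimal solution of~\eqref{eq:cop} yields an optimal solution of~\eqref{eq:pdr}. If $\gamma>0$, the converse holds too, because part~(b) is then true with $t=0$. To see this, it suffices to show that the infima in Propositions~\ref{prop:inner} and~\ref{prop:outer} are attained. Their feasible sets are closed, so we only need to bound their sublevel sets.

In Proposition~\ref{prop:inner} we already found a minimizer when $\epsilon_k=0$. For $\epsilon_k>0$, take $\bm\Omega=\hat{\bm\Omega}_k$ in~\eqref{eq:gap1}. Both brackets are nonnegative, so an upper bound on $G_k$ bounds $\bm B$ and then $\alpha$. In Proposition~\ref{prop:outer}, taking $\bm p=\hat{\bm p}$ in~\eqref{eq:gap2} gives
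\[
F(\omega,\eta,\bm r)-\bm s^\top\hat{\bm p}\ge\gamma\omega+\sum_k\hat p_k\big(\sqrt{a_k}-\sqrt\omega\big)^2.
\]
For $\gamma>0$, an upper bound on $F$ thus bounds $\omega$, then each $a_k$, and hence $\eta$ and $\bm r$.

For $\gamma=0$, the same inequality shows that attainment forces $a_k=\omega$ for all $k$, so that all $s_k$ are equal. The tolerance in part~(b) therefore cannot be removed in general.

\subsection{Boundaries between cells}
\label{app:ties}

Closed cells may share boundary points. Following~\cite[(10)]{FH}, problem~\eqref{eq:pdr} applies the $k$-th rule to the $k$-th mixture component $\PP_k$. One may instead break ties, replacing the cells by disjoint Borel subsets, each dense in its cell and containing the samples assigned to it. Theorem~\ref{thm:main} is unchanged: the proof of Proposition~\ref{prop:inner} does not use closedness of the cell, and Lemma~\ref{lem:scale} extends to dense subsets by continuity.

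One may also count a boundary sample in every cell that contains it, so that $\sigma=\mathbf e^\top\hat{\bm p}>1$. Only Proposition~\ref{prop:outer} uses $\sigma=1$. The substitution
\[
(\hat{\bm p},\ \gamma,\ \omega,\ \eta,\ \bm r)\ \longmapsto\ \Big(\frac{\hat{\bm p}}{\sigma},\ \ \frac{\gamma-(\sigma-1)^2}{\sigma^2},\ \ \sigma^2\omega,\ \ \eta+(\sigma^2-1)\omega,\ \ \sigma\bm r\Big)
\]
preserves $\Delta$, $F$ and~\eqref{eq:soc}, and the new radius is nonnegative whenever $\Delta\ne\emptyset$. So Theorem~\ref{thm:main} holds under this convention as well, provided that the ambiguity set is nonempty.

\end{document}
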